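# Agnostic Weighted Regression with Convex Losses: Green Matrices and a Dimension-Two Barrier for Fixed Stationary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-weighted regression is usually analyzed for one fixed distribution or under smoothness assumptions, and a small perturbation of the covariates can invalidate either analysis. We ask whether it can compete with the best Lipschitz decision rule uniformly over all distributions. The covariates lie in the unit ball of $\mathbb R^d$, and the loss is any convex Lipschitz function of a bounded decision. The weights come from a non-negative translation-invariant kernel which, together with a ridge penalty, may depend arbitrarily on the sample size but not on the data. We prove that the answer is positive if and only if $d\le2$. For $d\ge3$, every such kernel has worst-case regret above an absolute constant at every sample size, already for the absolute loss. We trace this failure to the weighting matrices. An invertible non-negative matrix guarantees, for all losses, a fit at least as good as the best constant decision exactly when it is a Green matrix, and double non-negativity is not enough. Suitable Green matrices achieve regret $O(N^{-1/(d+2)})$ in every dimension. In contrast, the Gaussian kernel needs a sample size doubly exponential in $d$, even with an oracle bandwidth.

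## 1 Introduction

We study the problem of choosing a decision $\beta$ after observing a covariate $z_0$. From $N$ independent samples $(Z_i,Y_i)_{i=1}^N$, weighted regression computes

$$
\widehat\beta(z_0)\in\arg\min_{\beta\in\Theta}\ \sum_{i=1}^N\omega_i\Big(\ell(\beta,Y_i)+\frac\lambda2\|\beta\|^2\Big). \tag{1}
$$

The weight $\omega_i\ge0$ measures the relevance of sample $i$ to $z_0$, and $\lambda\ge0$ is an optional ridge parameter. Any further context that enters the loss is included in $Y_i$. Among several minimizers we take the one of smallest norm.

**Example 1.1 (Absolute loss).** Let $\Theta=[-1,1]$, $Y\in\{-1,1\}$ and $\ell(\beta,y)=|\beta-y|=1-y\beta$. Set $\widehat m=\sum_i\omega_iY_i/\sum_i\omega_i$, with $0/0=0$. Then

$$
\widehat\beta=\max\{-1,\min\{1,\widehat m/\lambda\}\}\quad\text{if }\lambda>0,\qquad \widehat\beta=\operatorname{sgn}\widehat m\quad\text{if }\lambda=0 .
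$$

For $\lambda=0$ this is the local median. It is also the classical kernel classification rule [1, 8].

**Definition 1.2 (Stationary kernel).** A stationary kernel is any Borel function $K:\mathbb R^d\to[0,\infty)$. It generates the weights $\omega_i=K(z_0-Z_i)$. The bandwidth is part of $K$, and no symmetry, continuity or integrability is required.

Under standard conditions, kernel weights are consistent for each fixed distribution [9, 18], and similar results hold for general losses [2]. Such results say nothing about a distribution that is perturbed after the kernel has been chosen. Minimax analyses under perturbations, such as [5, 15], start from a parametric or smooth model. Without any model, one can still compete with Lipschitz decision rules by partitioning the covariate space [10]. We are not aware of a corresponding result, positive or negative, for kernel weights and general convex losses.

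Le, Nguyen, Yamada, Blanchet and Nguyen [14] approach the fragility of (1) through matrices. They embed the weights in the Gram matrix of the query and the training covariates. An adversary may then replace it by a nearby *doubly non-negative* matrix, meaning one that is positive semidefinite with non-negative entries. Their work leads to two questions. Which weighting matrices make (1) reliable for every loss? And is reweighting needed at all, or would a better kernel suffice?

**Contributions.** We answer both questions.

- Our main result is that data-independent stationary kernels can have vanishing worst-case regret for all convex Lipschitz losses if and only if $d\le2$. We obtain the rates $N^{-1/3}$ for $d=1$ and $N^{-1/6}$ for $d=2$. For $d\ge3$ we prove a constant lower bound that holds for all kernels, ridge parameters and sample sizes.
- Among invertible non-negative matrices, those that never fit worse than a constant decision are exactly the Green matrices. This is a decision-theoretic form of the maximum principle [6, 7, 11], and it yields a regret bound in every dimension.
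- For the Gaussian kernel and the absolute loss, no data-driven bandwidth avoids constant worst-case regret when $d\ge C\log\log N$.

**Organization of the paper.** Section 2 sets up the framework and characterizes the weighting matrices. Sections 3 and 4 give the two halves of the main result. Section 5 treats data-driven bandwidths. Complete proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $B=B_1$. The volume of a set $E$ is $|E|$, and $t_+=\max\{t,0\}$. Ellipsoids are non-degenerate and centered at the origin. Positive constants $c,C$ may change between occurrences.

## 2 A Reweighting Framework with Green Matrices

**Assumption 2.1 (Regularity conditions).** Throughout the paper:

1. The covariate $Z$ takes values in $B\subset\mathbb R^d$.
2. The set $\Theta$ is a closed convex subset of the unit ball of a Euclidean space of any dimension.
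3. The loss is bounded and measurable, and $\ell(\cdot,y)$ is convex and $1$-Lipschitz.

Let $R_P(b)=\mathbb E_P[\ell(b(Z),Y)]$, and let $\mathcal L$ be the class of $1$-Lipschitz maps $b:B\to\Theta$. With training samples drawn from $P$, the regret of (1) is

$$
\operatorname{Reg}(P)=\mathbb E\,R_P(\widehat\beta)-\inf_{b\in\mathcal L}R_P(b).
$$

We denote the test sample by $(Z_0,Y_0)$.

**Remark 2.2 (Connection to covariate perturbations).** Suppose that $Q$ arises from $P$ by moving the covariates an average distance $\varepsilon$, in a way that may depend on the responses. Then $R_Q(b)\le R_P(b)+\varepsilon$ for all $b\in\mathcal L$. An estimate trained and tested under $Q$ therefore has expected risk at most $\inf_{\mathcal L}R_P+\varepsilon+\operatorname{Reg}(Q)$. A uniform regret bound thus protects against all such perturbations without knowledge of $\varepsilon$.

Following [14], we place the weights in a matrix, whose $i$-th row defines the decision at the $i$-th covariate.

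**Definition 2.3 (Green matrix).** An invertible non-negative matrix $\Omega$ is a Green matrix if $\Omega^{-1}$ has non-positive off-diagonal entries and non-negative column sums $c_j$. We then set $\pi_{ij}=c_j\Omega_{ji}$.

**Theorem 2.4 (Characterization).** *Let $\Omega$ be an invertible non-negative $n\times n$ matrix. For real functions $\ell_1,\dots,\ell_n$ on a common set, let $\beta_i$ be any minimizer of $\sum_j\Omega_{ij}\ell_j$, assumed to exist. The following are equivalent.*

1. *$\Omega$ is a Green matrix.*
2. *$\sum_i\ell_i(\beta_i)\le\inf_\beta\sum_i\ell_i(\beta)$ for all such functions.*
3. *The same inequality holds for all functions $\ell_i(\beta)=1-g_i\beta$ on $[-1,1]$ with $|g_i|\le1$.*

*In this case $\pi$ is a stochastic matrix, and all decisions $b_1,\dots,b_n$ satisfy*

$$
\sum_i\ell_i(\beta_i)\le\sum_{i,j}\pi_{ij}\,\ell_i(b_j). \tag{2}
$$

For the lower triangular matrix of ones, this is the be-the-leader lemma [12]. A symmetric Green matrix is doubly non-negative, because its inverse is diagonally dominant. The converse fails. The Gaussian Gram matrix of three equally spaced collinear points has off-diagonal entries $a,a,a^4$ with $0<a<1$. The corner entry of its inverse is $(a^2-a^4)/\det\Omega>0$.

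Combining (2) with the stability of strongly convex minimization [3] gives an out-of-sample bound.

**Proposition 2.5 (Regret of Green weights).** *Let $\Omega$ be a Green matrix indexed by $0,\dots,N$ that is a measurable, permutation-equivariant function of $Z_0,\dots,Z_N$. Use $\omega_i=\Omega_{0i}$ and $0<\lambda\le1$ in (1). Then, for every $P$,*

$$
\operatorname{Reg}(P)\le\frac\lambda2+\mathbb E\sum_j\pi_{0j}\|Z_j-Z_0\|+\frac4\lambda\,\mathbb E\frac{\Omega_{00}}{\sum_j\Omega_{0j}} .
$$

*In every dimension, some choice of $\Omega$ and $\lambda$ gives $\sup_P\operatorname{Reg}(P)\le15N^{-1/(d+2)}$.*

The last statement uses a partition and recovers the rate of [10]. Its weights are not stationary. We now ask whether stationary weights can achieve any uniform rate.

## 3 Stationary Kernels in Dimensions One and Two

Let $G$ be the Green function of $1-\Delta$, which is a probability density. For $d=1$ it is the Laplace kernel $\frac12e^{-|x|}$. For $d=2$ it is $\frac1{2\pi}\mathrm K_0(\|x\|)$, where $\mathrm K_0$ is the modified Bessel function.

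**Theorem 3.1 (Uniform regret for $d\le2$).** *There is an absolute constant $C$ such that the following hold under Assumption 2.1.*

1. *If $d=1$, $h=\lambda=N^{-1/3}$ and $K(z)=G(z/h)$, then $\sup_P\operatorname{Reg}(P)\le CN^{-1/3}$.*
2. *If $d=2$, $h=\lambda=N^{-1/6}$ and $K(z)=\min\{G(z/h),N^{1/3}\}$, then $\sup_P\operatorname{Reg}(P)\le CN^{-1/6}$.*

**Sketch of Proof of Theorem 3.1.** A continuous version of (2) holds for $G$, by the argument behind Kato's inequality [13]. Stability requires a bounded kernel, so in the plane we must truncate. The singularity there is logarithmic. Hence truncation at height $\Lambda$ agrees, up to a relative error $O(1/\Lambda)$, with smearing each sample over a tiny disc, and smearing preserves the inequality.

The shape of the kernel is essential, even for uniformly distributed covariates. For an even density $k$, write $\mathcal Fk(\xi)=\int\cos(\xi\cdot x)k(x)\,dx$.

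**Proposition 3.2 (Standard kernels).** *Let $k$ be an even probability density with $\inf_\xi(1+\|\xi\|^2)\mathcal Fk(\xi)\le0$. This holds for every bounded even density if $d\ge2$. Use the absolute loss and $K=k(\cdot/h_N)$, where $h_N\to0$, $Nh_N^d\to\infty$ and $\lambda_N\to0$. Then there are distributions $P_N$, with $Z$ uniform on $B$, such that*

$$
\liminf_{N\to\infty}\big[\mathbb E\,R_{P_N}(\widehat\beta)-R_{P_N}(-1)\big]>0 .
$$

In dimension one, the hypothesis covers the Gaussian, Cauchy, Epanechnikov and box kernels.

## 4 Stationary Kernels in Dimension Three and Above

Theorem 3.1 escapes Proposition 3.2 in the plane by letting the shape of the kernel change with $N$. From dimension three on, no choice of shapes succeeds.

**Theorem 4.1 (Constant regret for $d\ge3$).** *There is an absolute constant $c>0$ with the following property. For the absolute loss, every $d\ge3$, every $N\ge1$, every stationary kernel $K$ and every $\lambda\ge0$, some distribution $P$ satisfies*

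$$
\operatorname{Reg}(P)\ge c .
$$

*If $K$ vanishes outside $B_c$, this remains true when $\mathcal L$ is replaced by the constant decisions.*

**Sketch of Proof of Theorem 4.1.** Small regret imposes two requirements on the kernel. The first says that no single weight can be too large.

**Lemma 4.2 (Absence of spikes).** *Consider the absolute loss. Let $m\ge1$ be an integer, let $N\ge\max\{m,2\}$, and suppose that the regret against the constant decision $1$ is less than $(4m)^{-m}/32$ for all $P$. Then every ellipsoid $E\subset B_{1/2}$ and every $x_0\in B_{1/2}$ with $K(x_0)>0$ satisfy*

$$
\frac N{|E|}\int_{2E}\min\Big\{1,\frac{K(x)}{mK(x_0)}\Big\}\,dx\ge\frac12. \tag{3}
$$

The second says that a kernel obeying the maximum principle must put mass of order at least $r^2$ on $B_r$. For potentials of Lévy processes this reflects a classical exit-time estimate [17]. We need it for measures that may have infinite mass and need not vanish at infinity, so we prove it directly, starting from Hunt's resolvent construction [11].

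**Proposition 4.3 (Quadratic mass).** *Let $\kappa$ be a non-negative Radon measure on $\mathbb R^d$ such that*

$$
\int_Q(\kappa*g)_+\le\int_Q(\kappa*g+\varepsilon g)_+ \tag{4}
$$

*for all open balls $Q$, all $g\in C_c(Q)$ and all $\varepsilon>0$. Suppose that the distributions $\kappa,\partial_1\kappa,\dots,\partial_d\kappa$ are linearly independent. Then $\liminf_{r\to0}\kappa(B_r)/r^2>0$.*

Now take kernels on $\mathbb R^3$ whose worst-case regrets tend to zero. They may have different shapes at many scales and in different directions. We therefore rescale each one so that an ellipsoid nearly maximizing $|E|^{-3/4}\int_EK$ becomes the unit ball. Lemma 4.2 guarantees that such an ellipsoid exists and that sampling noise is negligible on it.

The rescaled kernels have a nonzero limit $\kappa$ that satisfies (4) and $\kappa(E)\le|E|^{3/4}$ for all ellipsoids. Applied to long ellipsoids, this bound gives the linear independence in Proposition 4.3. Applied to small balls, it gives $\kappa(B_r)\le Cr^{9/4}$, a contradiction.

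## 5 Data-Driven Bandwidths

Theorem 4.1 concerns kernels chosen before the data are seen. In practice, as in the experiments of [14], one takes the Gaussian kernel and selects its bandwidth on held-out data. Let $\widehat\beta_{h,\lambda}$ be the estimate with $K(z)=\exp(-\|z\|^2/h^2)$.

**Theorem 5.1 (Oracle bandwidth).** *There are absolute constants $c,C,N_0$ such that, if $N\ge N_0$ and $d\ge C\log\log N$, some distribution $P$ satisfies, for the absolute loss,*

$$
\mathbb E\inf_{h>0,\ \lambda\ge0}R_P(\widehat\beta_{h,\lambda})-\inf_{b\in\mathcal L}R_P(b)\ge c .
$$

Thus every bandwidth selector has constant worst-case regret for $N_0\le N\le\exp(\exp(d/C))$. By Proposition 2.5, Green weights reach regret $\varepsilon$ with $(15/\varepsilon)^{d+2}$ samples.

**Sketch of Proof of Theorem 5.1.** We place positive labels on the leaves of a tree and a very small mass of negative labels on its internal nodes. In high dimension, a leaf can be closer to each ancestor than to the leaves in that ancestor's other branches. At every small bandwidth, the ancestors then outvote the leaves. The construction is a finite relative of the counterexamples to the density theorem and to nearest-neighbor consistency in infinite dimension [4, 16]. Two additional atoms penalize large bandwidths.

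**Concluding Remarks.** For general convex losses in dimension three and above, a distribution-free regret bound requires weights that are non-stationary or data-dependent. Green matrices provide such weights. The constant in Theorem 4.1 comes from compactness and is not explicit, and we do not claim that the rates in Theorem 3.1 are optimal. Our lower bounds do not cover the loss-dependent weights of [14] with a positive uncertainty radius.

## References

[1] M. Aizerman, E. Braverman and L. Rozonoer. Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control* 25, 1964.

[2] D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science* 66, 2020.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 2002.

[4] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics* 10, 2006.

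[5] P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[6] G. Choquet and J. Deny. Modèles finis en théorie du potentiel. *Journal d'Analyse Mathématique* 5, 1956.

[7] C. Dellacherie, S. Martínez and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[8] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] L. Devroye and T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* 8, 1980.

[10] E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[11] G. Hunt. Markoff processes and potentials II. *Illinois Journal of Mathematics* 1, 1957.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.

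[13] T. Kato. Schrödinger operators with singular potentials. *Israel Journal of Mathematics* 13, 1972.

[14] T. Le, T. Nguyen, M. Yamada, J. Blanchet and V. A. Nguyen. Adversarial regression with doubly non-negative weighting matrices. *NeurIPS*, 2021. arXiv:2109.14875.

[15] J. Peng and Y. Yang. Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.

[16] D. Preiss. Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae* 22, 1981.

[17] W. Pruitt. The growth of random walks and Lévy processes. *Annals of Probability* 9, 1981.

[18] C. Stone. Consistent nonparametric regression. *Annals of Statistics* 5, 1977.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Theorem 2.4.** Put $A=\Omega^{-1}$ and $U_j=\sum_i\Omega_{ji}\ell_i$, so that $\ell_i=\sum_jA_{ij}U_j$. Suppose that $\Omega$ is a Green matrix. Since $U_j(\beta_i)\ge U_j(\beta_j)$ and $A_{ij}\le0$ for $i\ne j$,

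$$
\sum_i\ell_i(\beta_i)=\sum_{i,j}A_{ij}U_j(\beta_i)\le\sum_jc_jU_j(\beta_j)\le\sum_jc_jU_j(b_j).
$$

This is (2). Moreover $\sum_j\pi_{ij}=(\mathbf 1^\top A\Omega)_i=1$. Taking all $b_j$ equal gives statement 2, which implies statement 3.

Assume statement 3. Let $u$ have nonzero entries, and let $g$ be a small positive multiple of $Au$. Then $\beta_i=\operatorname{sgn}u_i$, and comparison with $\beta=-1$ gives $\sum_{i:u_i>0}(Au)_i\ge0$. For $i\neq j$, let $u\to-e_j$ with only its $i$-th entry positive. This yields $A_{ij}\le0$. Letting $u\to e_j$ with all entries positive yields $c_j\ge0$. ∎

Write $\ell_i^\lambda=\ell(\cdot,Y_i)+\frac\lambda2\|\cdot\|^2$. For $0<\lambda\le1$, this function is $2$-Lipschitz and $\lambda$-strongly convex on $\Theta$.

**Lemma A.1 (Stability).** *Let $\beta$ minimize an $\alpha$-strongly convex function $F$ on $\Theta$. Let $\beta'$ minimize $F+D$, where $D$ is $L$-Lipschitz. Then $\|\beta-\beta'\|\le2L/\alpha$.*

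*Proof.* We have $\frac\alpha2\|\beta-\beta'\|^2\le F(\beta')-F(\beta)\le D(\beta)-D(\beta')\le L\|\beta-\beta'\|$. ∎

**Proof of Proposition 2.5.** Let $\beta_i$ minimize $\sum_{j=0}^N\Omega_{ij}\ell_j^\lambda$. Apply (2) with $b_j=b(Z_j)$, where $b\in\mathcal L$. By exchangeability,

$$
\mathbb E\,\ell(\beta_0,Y_0)\le\mathbb E\sum_j\pi_{0j}\ell_0^\lambda(b(Z_j))\le R_P(b)+\frac\lambda2+\mathbb E\sum_j\pi_{0j}\|Z_j-Z_0\|.
$$

The objective in (1) omits only the term $\Omega_{00}\ell_0^\lambda$. Lemma A.1 therefore gives $\|\widehat\beta(Z_0)-\beta_0\|\le4\Omega_{00}/(\lambda\sum_j\Omega_{0j})$, and the first claim follows.

For the second, set $\lambda=N^{-1/(d+2)}$. By the volumetric covering bound, $B$ has a partition into $M\le\lambda^{-d}$ cells of diameter at most $6\lambda$. Let

$$
\Omega_{ij}=\mathbf 1\{Z_i\text{ and }Z_j\text{ share a cell}\}+\mathbf 1\{i=j\}.
$$

A block of size $s$ has inverse $I-\mathbf 1\mathbf 1^\top/(s+1)$, so $\Omega$ is a Green matrix. If $s_i$ is the size of the block containing $i$, then $\sum_i1/s_i\le M$. Hence

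$$
\mathbb E[1/s_0]\le M/(N+1). \tag{5}
$$

The regret is at most $\lambda/2+6\lambda+8M/(\lambda N)\le15\lambda$. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Write $K=k(\cdot/h)$. Thus $k=G$ for $d=1$, and $k=\min\{G,\Lambda\}$ with $\Lambda=N^{1/3}$ for $d=2$. Fix a smooth probability density supported in $B$, and let $\varphi$ be its rescaling to $B_\delta$, where $\delta\le1$. The density $H=G*\varphi$ is smooth and positive. It decays exponentially together with its derivatives, and $(1-\Delta)H=\varphi$.

*Comparison of $H$ with $k$.* We claim that

$$
|H(x+v)/k(x)-1|\le\eta\qquad\text{for all }x\in\mathbb R^d,\ v\in B_\delta. \tag{6}
$$

For $d=1$ this holds with $\eta=e^{2\delta}-1$, which we can make arbitrarily small.

For $d=2$, choose $\delta$ so that $G=\Lambda$ on the circle of radius $\delta$. Near the origin, $G(x)=\frac1{2\pi}\log(1/\|x\|)+O(1)$ and $\|\nabla G(x)\|\le C/\|x\|$. Away from the origin, $\nabla\log G$ is bounded. If $\|x\|\le4\delta$, both $H(x+v)$ and $k(x)$ equal $\Lambda+O(1)$. Otherwise $H(x+v)$ is an average of $G$ over $x+B_{2\delta}$, where $\|\nabla\log G\|\le C/(\delta\Lambda)$. So (6) holds with $\eta=C/\Lambda$.

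*The continuous form of (2).* Set $x_j=Z_j/h$ and

$$
U(x,\beta)=\sum_{j=0}^NH(x-x_j)\,\ell_j^\lambda(\beta).
$$

Let $\beta(x)$ be the minimizer and $V(x)$ the minimum. Since $U(x+v,\beta(x))\ge V(x+v)$ and $V$ is integrable,

$$
\int\big[U(x+v,\beta(x))+U(x-v,\beta(x))-2U(x,\beta(x))\big]\,dx\ge0 .
$$

Take $v=te_i$, divide by $t^2$, let $t\to0$ and sum over $i$. Dominated convergence gives $\int(\Delta_xU)(x,\beta(x))\,dx\ge0$. Extend $b\in\mathcal L$ to $\mathbb R^d$ by projection onto $B$. Then

$$
\sum_j\int\varphi(x-x_j)\,\ell_j^\lambda(\beta(x))\,dx\le\int V\le\int U(x,b(hx))\,dx\le\sum_j\Big[\ell(b(Z_j),Y_j)+\frac\lambda2+Ch\Big].
$$

By exchangeability, the term $j=0$ on the left has expectation at most $R_P(b)+\lambda/2+Ch$.

*Stability.* Let $S=\sum_{j=0}^Nk(x_0-x_j)$ and $F=\sum_{j=0}^Nk(x_0-x_j)\ell_j^\lambda$. The function $F$ is $\lambda S$-strongly convex. For $\|x-x_0\|\le\delta$, (6) shows that $U(x,\cdot)-F$ is $2\eta S$-Lipschitz. The objective in (1) differs from $F$ by a $2k(0)$-Lipschitz function. Two applications of Lemma A.1 give

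$$
\|\beta(x)-\widehat\beta(Z_0)\|\le\frac4\lambda\Big(\eta+\frac{k(0)}S\Big).
$$

Since $k\ge c$ on $B$, inequality (5) for cells of diameter $h$ gives $\mathbb E[1/S]\le C/(Nh^d)$. Altogether,

$$
\operatorname{Reg}(P)\le C\Big(\lambda+h+\frac\eta\lambda+\frac{k(0)}{\lambda Nh^d}\Big).
$$

The stated parameters give both rates. ∎

For the absolute loss, the regrets against the constant decisions $1$ and $-1$ are, respectively,

$$
\mathbb E\big[Y_0(1-\widehat\beta(Z_0))\big]\qquad\text{and}\qquad-\mathbb E\big[Y_0(1+\widehat\beta(Z_0))\big]. \tag{7}
$$

**Proof of Proposition 3.2.** If $\mathcal Fk\ge c/(1+\|\xi\|^2)$ and $d\ge2$, then $\int\mathcal Fk=\infty$. The Gaussian mollifications of $k$ are then unbounded at the origin, so $k$ is unbounded. This proves the claim about bounded densities.

Choose $\rho$ with $\mathcal Fk\ge1/2$ on $B_\rho$. By hypothesis and continuity, there are $\zeta\ne0$ for which $(1+\|\zeta\|^2)\mathcal Fk(\zeta)$ is non-negative and arbitrarily small. With $m=\lceil\|\zeta\|/\rho\rceil$ and $\xi=\zeta/m$, we can thus arrange that

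$$
\alpha:=\mathcal Fk(\xi)\ge\tfrac12,\qquad 0\le\gamma:=\mathcal Fk(m\xi)\le\frac{\alpha}{2m^2}.
$$

Define

$$
g(t)=\tfrac13(\cos t-\cos mt-s),\qquad u(t)=\tfrac13(\alpha\cos t-\gamma\cos mt-s).
$$

Since $1-\cos mt\le m^2(1-\cos t)$, the only maximizer of $u$ on the circle is $0$. Take $s$ slightly below $\alpha-\gamma\in(0,1]$. Then $\{u>0\}$ is a nonempty open set close to $0$, on which $g<0$.

Let $\mathbb E[Y\mid Z=z]=g(\xi\cdot z/h_N)$. For $z$ in the interior of $B$,

$$
\frac{|B|}{Nh_N^d}\sum_ik\Big(\frac{z-Z_i}{h_N}\Big)Y_i-u(\xi\cdot z/h_N)\to0
$$

in probability. To see this, approximate $k$ in $L^1$ by a bounded function of compact support and apply Chebyshev's inequality. The same normalized sum without the labels tends to $1$.

The phase $\xi\cdot Z_0/h_N$ is asymptotically uniform on the circle, $u$ has finitely many zeros, and $\lambda_N\to0$. By (7), the regret against $-1$ therefore tends to $-\frac1\pi\int_{\{u>0\}}g>0$. ∎

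### A.3 Proofs of Section 4

**Proof of Lemma 4.2.** Draw anchors $a_1,\dots,a_N$ independently and uniformly from $E$. They define a distribution $P$ as follows. Pick an index $j$ uniformly. With probability $1/2$, output the *shifted sample* $(a_j+x_0,1)$. Otherwise output the *anchor sample* $(a_j,Y)$, where $Y$ is a fair random sign. By (7), the regret against $1$ is at least the probability that the test sample is shifted and $\widehat\beta(Z_0)\le0$.

Let $\mathcal E$ be the event that the test sample is shifted, exactly $m$ training samples share its index, and all of these are anchor samples with label $-1$. This event is independent of the anchors, and

$$
\mathbb P(\mathcal E)=\frac12\binom Nm(4N)^{-m}\Big(1-\frac1N\Big)^{N-m}\ge\frac{(4m)^{-m}}8 .
$$

On $\mathcal E$, these $m$ samples contribute $-mK(x_0)$ to $\sum_i\omega_iY_i$.

Suppose that (3) fails, and condition on the indices and types of all samples within $\mathcal E$. For each shifted training sample, $Z_0-Z_i$ is a difference of two independent anchors. Its density is at most $1/|E|$ and is supported in $2E$. By Markov's inequality, the shifted samples have total weight at most $mK(x_0)$ with probability at least $1/2$. Given all covariates, the remaining anchor samples contribute a symmetric random variable, which is non-positive with probability at least $1/2$.

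The regret averaged over the anchors is thus at least $\mathbb P(\mathcal E)/4$, contrary to the hypothesis. ∎

**Proof of Proposition 4.3.** Constants in this proof may depend on $\kappa$, but not on $\varepsilon$ or $r$.

*Step 1: coordinates.* By linear independence, the map $g\mapsto(\kappa*g(0),\nabla(\kappa*g)(0))$ from $C_c^\infty$ to $\mathbb R^{d+1}$ is onto. Choose $g=(g_1,\dots,g_d)$ in $C_c^\infty$ such that $v=\kappa*g$ satisfies $v(0)=0$ and $Dv(0)=I$. Choose $\mu\in C_c^\infty$ with $\mu\ge\|g\|$ pointwise such that $w=\kappa*\mu$ satisfies $w(0)>0$. Let $Q$ be an open ball about the origin containing the support of $\mu$.

Set $y=v/w$, with $y=0$ where $w=0$. Then $\|y\|\le1$ and $v=wy$. On some $B_\rho\subset Q$ we have $w\ge c$, and $y$ is bi-Lipschitz there. Let $L$ be its Lipschitz constant on $B_\rho$.

*Step 2: the resolvent.* The operator $Tf=\mathbf 1_Q(\kappa*f)$ is bounded and positive on $L^1(Q)$, so (4) extends to all of $L^1(Q)$. Applying it to $\pm f$ gives $\|Tf\|_1\le\|(T+\varepsilon)f\|_1$, and hence

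$$
\varepsilon\|f\|_1\le2\|(T+\varepsilon)f\|_1 .
$$

The operator $T+\varepsilon$ is invertible for large $\varepsilon$. By the method of continuity, it is invertible for all $\varepsilon>0$. Put

$$
A=(T+\varepsilon)^{-1},\qquad\Pi=TA=I-\varepsilon A .
$$

Inequality (4) now reads $\int(\Pi f)_+\le\int f_+$. Thus $\Pi$ is a positive contraction of $L^1(Q)$, and $\int Af\ge0$ whenever $f\ge0$. Also, $Aw=\Pi\mu$ and $Av=\Pi g$ have $L^1$ norms at most $C$.

*Step 3: many small bumps.* For small $r$, choose at least $cr^{-d}$ points $x_k\in B_{\rho/2}$ whose images $y(x_k)$ are $4Lr$-separated. Fix a smooth $\phi\ge0$ that equals $1$ on $B$ and is supported in the interior of $B_2$. Set

$$
F_k(a)=r^2\phi\Big(\frac{a-y(x_k)}{Lr}\Big),\qquad u_k=wF_k(y),\qquad q=w\|y\|^2 .
$$

The $F_k$ have disjoint supports, so $\sum_k(|F_k|+\|\nabla F_k\|+\|\nabla^2F_k\|)\le C$. Taylor's formula with integral remainder gives, for each fixed $a\in\mathbb R^d$,

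$$
\sum_k\big|u_k-F_k(a)w-\nabla F_k(a)\cdot(v-aw)\big|\le C\big(q-2a\cdot v+\|a\|^2w\big). \tag{8}
$$

Since $\Pi$ is positive, (8) remains true almost everywhere after $u_k,w,v,q$ are replaced by their images under $\Pi$. One null set serves for all rational $a$, and by continuity for all $a$. At the point $x$ we may therefore take $a=y(x)$.

With this choice, every term in (8) itself vanishes. Substituting $\Pi=I-\varepsilon A$ and dividing by $\varepsilon$ leaves

$$
\sum_k\big|Au_k-F_k(y)Aw-\nabla F_k(y)\cdot(Av-yAw)\big|\le C\big(-Aq+2y\cdot Av-\|y\|^2Aw\big).
$$

Integrate over $Q$ and use $\int Aq\ge0$. We obtain

$$
\sum_k\|Au_k\|_1\le C. \tag{9}
$$

*Step 4: the cost of one bump.* Let $D=x_k+B_r$, $\psi=(T^*+\varepsilon)\mathbf 1_D$ and $M=\kappa(B_{2r})+\varepsilon$. Then $\psi\ge0$, and $\psi\le M$ on $D$. We claim that $\psi\le M$ almost everywhere on $Q$.

From $A^*\psi=\mathbf 1_D$ we get $\psi=\Pi^*\psi$ outside $D$. Let $\zeta=(\psi-M)_+$. This function vanishes on $D$. Outside $D$, the inequality $\Pi^*1\le1$ gives

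$$
\psi-M\le\Pi^*(\psi-M)\le\Pi^*\zeta .
$$

Hence $\zeta\le\Pi^*\zeta$ on $Q$, that is, $A^*\zeta\le0$. Applying the positive operator $T^*+\varepsilon$ gives $\zeta\le0$, which proves the claim.

Since $u_k\ge cr^2$ on $D$,

$$
cr^{d+2}\le\int_Du_k=\int_Q\psi\,Au_k\le M\|Au_k\|_1 .
$$

Sum over $k$, apply (9) and let $\varepsilon\to0$. This gives $\kappa(B_{2r})\ge cr^2$. ∎

**Proof of Theorem 4.1.** By placing the covariates in a three-dimensional subspace, we may assume $d=3$. Suppose that there are $(N_n,K_n,\lambda_n)$ whose worst-case regrets $r_n$ tend to zero. We pass to subsequences without comment.

*Step 1: preliminary consequences.* Let $Z=0$ and $\mathbb EY=s\in(0,1]$. By (7), the regret is $s\,\mathbb E[1-\widehat\beta]$. For $s=1/2$, all training labels equal $-1$ with probability $4^{-N_n}$. Hence $N_n\to\infty$.

Moreover, $\mathbb E\widehat\beta\le(s+N_n^{-1/2})/\lambda_n$ when $\lambda_n>0$. If $\lambda_n$ stayed away from zero, a small fixed $s$ would give constant regret. Hence $\lambda_n\to0$.

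Apply Lemma 4.2 with $m=1$ and $E=B_{1/2}$. By dominated convergence, the left side of (3) would tend to zero along any sequence of points with $K_n(x_0)\to\infty$. So for each large $n$, the function $\widetilde K_n=K_n\mathbf 1_{B_{1/2}}$ is bounded. It is not zero almost everywhere, since otherwise $Z$ uniform on $B_{1/4}$ and $Y=1$ would give regret $1$.

*Step 2: rescaling.* The supremum of $|E|^{-3/4}\int_E\widetilde K_n$ over all ellipsoids is therefore finite and positive. Choose an invertible matrix $A_n$ such that $A_nB$ attains at least half of it. Define

$$
\kappa_n(x)=\widetilde K_n(A_nx)\Big/\int_B\widetilde K_n(A_nx')\,dx' ,
$$

and regard $\kappa_n$ also as a measure. Then $\kappa_n(B)=1$, and $\kappa_n(E)\le2(|E|/|B|)^{3/4}\le|E|^{3/4}$ for every ellipsoid. Thus $\kappa_n$ converges vaguely to a Radon measure $\kappa$ with

$$
\kappa(B)\ge1,\qquad\kappa(E)\le|E|^{3/4}\quad\text{for all ellipsoids }E. \tag{10}
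$$

In particular, planes through the origin are $\kappa$-null.

The measure $\kappa_n$ is supported in $\{x:\|A_nx\|\le1/2\}$. If $\|A_n\|\to\infty$, then $\kappa$ would be supported in the null space of $\lim A_n/\|A_n\|$, which lies in a plane. Hence we may assume $A_n\to A_\infty$.

*Step 3: sampling noise is negligible.* Fix $\rho\le1/2$ with $2\rho A_nB\subset B_{1/2}$ for all $n$. For each fixed $m$ and all large $n$, Lemma 4.2 with $E=\rho A_nB$ gives

$$
\sup\kappa_n\le\frac{2N_n}{m\rho^3|B|}\,\kappa_n(B_{2\rho})\le\frac{CN_n}m .
$$

So $\sup\kappa_n=o(N_n)$.

Let $X$ have a bounded density $\mu$ of compact support, suppose that $g(x)=\mu(x)\mathbb E[Y\mid X=x]$ is continuous, and put $Z=A_nX$. For each $x$, the variable $N_n^{-1}\sum_i\kappa_n(x-X_i)Y_i$ has mean tending to $\kappa*g(x)$. Its variance is at most $C\sup\kappa_n/N_n\to0$. The same average without the labels has bounded mean. Since $\lambda_n\to0$, the estimate computed with $\widetilde K_n$ satisfies

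$$
\widehat\beta(A_nx)\to\operatorname{sgn}(\kappa*g(x))\quad\text{in probability whenever }\kappa*g(x)\ne0. \tag{11}
$$

*Step 4: $A_\infty=0$.* Suppose not. The null space of $A_\infty$ is $\kappa$-null, so some $x_0$ in the support of $\kappa$ has $\delta:=\|A_\infty x_0\|>0$. Necessarily $\delta\le1/2$. Choose $\sigma>0$ with $\sigma\sup_n\|A_n\|\le\delta/8$.

Let $\varphi_+$ be a continuous density supported in $B_\sigma$ and positive in its interior. Let $\varphi_-$ be a continuous density supported in $x_0+B_{\sigma/2}$. With probability $1-t$, draw $X\sim\varphi_+$ and set $Y=1$. With probability $t$, draw $X\sim\varphi_-$ and set $Y=-1$. For large $n$, the covariate $Z=A_nX$ lies in $B$.

The continuous function $\kappa*\varphi_+$ is positive on $x_0+B_{\sigma/2}$. For a small fixed $t$, so is $\kappa*g$. By (11), the decision at a negative test sample tends to $1$. This remains true for the original kernel $K_n$, because at such a test point, removing the truncation only adds weight to positive samples.

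The expected risk is therefore at least $2t-o(1)$. The rule $b(z)=1-(\|z\|-\delta/4)_+$ belongs to $\mathcal L$ and has risk at most $t(2-\delta/2)$ for large $n$. This contradicts $r_n\to0$.

*Step 5: the limit satisfies (4).* Let $g\in C_c(Q)$. By homogeneity we may assume $|g|\le1/|Q|$. Let $X$ be uniform on $Q$, with $\mathbb E[Y\mid X=x]=|Q|g(x)$. Since $A_n\to0$, the covariate $Z=A_nX$ eventually lies in $B_{1/4}$, and the truncation has no effect.

Put $u=\kappa*g$ and $s_n(x)=\frac12\mathbb E[1+\widehat\beta(A_nx)]\in[0,1]$. By (7), $\int_Qgs_n\ge-r_n/2$. By (11) and dominated convergence,

$$
\int_Q(u+\varepsilon g)_+\ge\int_Qs_n(u+\varepsilon g)\ge\int_Qs_nu-\frac{\varepsilon r_n}2\longrightarrow\int_Qu_+ .
$$

*Step 6: contradiction.* Suppose that $a\kappa+\partial_e\kappa=0$ for some $(a,e)\ne0$. Then $e\ne0$, and $\kappa(B+te)=\exp(-at)\kappa(B)$ for all real $t$. In one of the directions $\pm e$, every translate of $B$ therefore has mass at least $1$. For any $J$, we can fit $J$ disjoint such translates in an ellipsoid of volume $CJ$. For large $J$ this violates (10).

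So Proposition 4.3 applies, and $\kappa(B_r)\ge cr^2$ for small $r$. But (10) gives $\kappa(B_r)\le Cr^{9/4}$. This proves the first assertion.

If the second assertion failed, we would have a sequence with vanishing worst-case regret against constants, with $K_n$ supported in $B_{\rho_n}$ and $\rho_n\to0$. Only Step 4 uses a non-constant comparator. The support argument of Step 2 now shows that $\|A_n\|/\rho_n$ is bounded. Hence $A_n\to0$ without Step 4, and the same contradiction follows. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** Fix a small absolute constant $\varepsilon>0$, and let $N$ be large. Put

$$
M_0=(\log N)^{50000},\qquad L=\Big\lfloor\frac{\log N}{\log M_0}\Big\rfloor,\qquad M=\big\lceil N^{1/(L-1/2)}\big\rceil .
$$

Then $M_0\le M\le M_0^2$ and $N\le M^{L-1/2}\le2N$. If $d\ge C\log\log N$, there are unit vectors $u_1,\dots,u_M\in\mathbb R^{d-1}$ with $\|u_i-u_j\|^2\ge1.9$ for $i\neq j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

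*The distribution.* Let $\rho_k=\frac14\,100^{-k}$. The nodes of level $k$ are the points $\sum_{j<k}\rho_ju_{i_j}$. Nodes of level $L$ are called leaves. For $0\le k<L$:

- a leaf is within squared distance $(100/99)^2\rho_k^2\le1.1\rho_k^2$ of its ancestor of level $k$;
- two leaves whose last common ancestor has level $k$ are at squared distance at least $(\sqrt{1.9}-2/99)^2\rho_k^2\ge1.8\rho_k^2$.

Take $p\in\mathbb R^{d-1}$ with $\|p\|=0.9$, and let $q=p+\sqrt\varepsilon\,e_d$. Set $\varepsilon_k=\varepsilon/(2(k+1)^2)$. Define $P$ by spreading each of the following masses uniformly over its location.

| Location | Mass | Label |
|---|---|---|
| leaves | $1/2$ | $+1$ |
| nodes of level $k<L$ | $\varepsilon_k$ | $-1$ |
| $q$ | $1/20$ | $-1$ |
| $p$ | the remainder | $+1$ |

The rule $b(z)=1-(\sqrt\varepsilon-\|z-q\|)_+$ lies in $\mathcal L$, and

$$
R_P(b)\le2\varepsilon+(2-\sqrt\varepsilon)/20 . \tag{12}
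$$

*A typical sample.* Call a leaf *good* if it carries no sample and, for every $k<L$, its ancestor of level $k$ satisfies two conditions. It carries at least $\frac12N\varepsilon_kM^{-k}$ samples, and the leaves below it carry at most $NM^{-k}$ samples in total. By Chebyshev's inequality, a given leaf fails to be good with probability at most $CL/(\varepsilon_L\sqrt M)=o(1)$.

Hence, with probability $1-o(1)$, at least half of the leaves are good, at least $0.4N$ samples lie at $p$, and at most $0.1N$ labels are negative. We work on this event. Write $t=h^{-2}$, $t_k=t\rho_k^2$ and $T_k=2\log(4/\varepsilon_k)$.

*Small bandwidths: $t_0\ge T_0$.* At a good leaf, the total weight of the positive samples is at most $N\sum_{k<L}a_k$, and that of the negative samples is at least $N\sum_{k<L}n_k$, where

$$
a_k=M^{-k}e^{-1.8t_k},\qquad n_k=\tfrac12\varepsilon_kM^{-k}e^{-1.1t_k}.
$$

The samples at $p$ are included in $a_0$.

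If $t_k\ge T_k$, then $a_k\le n_k/2$. Otherwise $k\ge1$ and $t_{k-1}<10^4T_k$. By the choice of $M_0$,

$$
n_{k-1}\ge2M^{1-k}(\varepsilon_k/4)^{22001}\ge2M^{-k}\ge2a_k .
$$

Thus $\sum_ka_k\le\sum_kn_k$. So $\widehat\beta\le0$ at every good leaf, for every $\lambda$. The risk is at least $1/4$, which exceeds (12) by at least $0.1$.

*Large bandwidths: $t_0<T_0$.* Now $t\le C\log(1/\varepsilon)$, and $\widehat m(p)\ge0.3$. Up to a common factor, the weights at $q$ equal those at $p$, except that the weights of samples located at $q$ are multiplied by $e^{2t\varepsilon}$. Hence

$$
\widehat m(q)\ge(1-Ct\varepsilon)\,\widehat m(p)>0 .
$$

By Example 1.1, $\widehat\beta(q)\ge\widehat\beta(p)-Ct\varepsilon$ for every $\lambda$. The atoms $p$ and $q$ alone contribute risk at least

$$
\frac{(1-\widehat\beta(p))+(1+\widehat\beta(q))}{20}\ge\frac{2-C\varepsilon\log(1/\varepsilon)}{20}.
$$

For small $\varepsilon$, this exceeds (12) by at least $\sqrt\varepsilon/40$.

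With probability $1-o(1)$ we therefore have $\inf_{h,\lambda}R_P(\widehat\beta_{h,\lambda})\ge R_P(b)+\sqrt\varepsilon/40$. Risks are non-negative, so the theorem follows with $c=\sqrt\varepsilon/80$. ∎
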